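# Data-driven Kernel-based Predictive Control with Random Probing: Exact Convergence and Dictionary Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li, Wang and Xie proved that data-driven kernel-based predictive control (DDKPC) is practically stabilizing if the horizon is long and the kernel error is uniformly small. We remove the error hypothesis and the residual error for a modified scheme. It monitors its own Lyapunov inequalities, runs a randomized open-loop experiment when one fails, and stores the outcome only if it was mispredicted. Suppose that the horizon is long, the multi-step map is Lipschitz and relatively close to a kernel function of norm $\Gamma$, and the feature map is Lipschitz at the equilibrium. Then, from any initial data or none, the scheme stores $O(\Gamma^2)$ windows. It converges exponentially, with high probability near the equilibrium if the plant is locally cost controllable, and almost surely from every state if it is globally so. Under the original small-error hypothesis, continuity alone gives almost sure convergence on a whole prescribed sublevel set. Our bound on the expected logarithmic overshoot is quadratic in $\Gamma$ and exponential in the number of inputs. We show that no controller avoids either dependence in the worst case.

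*Index terms:* data-driven control, kernel methods, predictive control, online learning.

## I. Introduction

Model predictive control (MPC) needs a prediction of the plant's response to every candidate input sequence. For linear plants, the fundamental lemma [2] supplies this prediction from data, and the resulting controllers are well understood [3], [4]. For nonlinear plants, kernel regression offers a multi-step predictor of a similar form [5].

Liu, Li, Wang and Xie [1, Theorem 1] analyzed such a controller without terminal ingredients. For a long horizon and a small uniform error bound $\bar d$, they constructed a function $Y_L$ that satisfies, on a given sublevel set,
$$
\begin{aligned}
&\epsilon_o\|\xi_t\|^2\le Y_L(\xi_t)\le\gamma_{\bar Y}\|\xi_t\|^2+\hat\alpha_s(\bar d),\\
&Y_L(\xi_{t+1})-Y_L(\xi_t)\le-a_L\epsilon_o\|\xi_t\|^2+\alpha_Y(\bar d).
\end{aligned}\tag{1}
$$
This result has two limitations. The offsets in (1) give convergence only to a neighborhood of the equilibrium. Moreover, the error must be small for all states and all input sequences, and certifying this can take exponentially many data windows (Section IV-A).

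We address both by checking (1) online with the offsets deleted. A failed check shows that either the previous plan was mispredicted, or a whole ball of good plans is being overlooked. A randomized experiment then finds a large error with a probability that does not depend on the kernel. Each such error uses up a fixed part of the squared kernel norm, so only finitely many can be found.

The contributions are as follows.

- c1) Under Lipschitz conditions and cost controllability, we prove exponential convergence from arbitrary data, locally with high probability or globally with probability one (Theorem 1 i), ii)). The number of stored windows has a deterministic bound that involves no covering number or information gain.
- c2) Under the error hypothesis of [1], practical stability holds for every realization, and the state converges exactly with probability one (Theorem 1 iii)).
- c3) In the globally controllable case we also treat smooth plants outside the kernel space and measurement noise. We prove a lower bound of the same form as our transient estimate (Theorem 3).

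The closest earlier results differ from ours in the following ways.

- *Compared with [1].* We keep the multi-step kernel predictor and use no terminal ingredients. We drop the slack and the regularization terms, and add occasional experiments. Some online learning is unavoidable (Remark 3). The online scheme in [1, Section V] also updates a dictionary, but it assumes that the error remains uniformly small.
- *Compared with [6].* Bold, Schimperna, Worthmann and Köhler prove exponential stability for input-output surrogates with a sufficiently small proportional error, which they obtain from data of small fill distance. We need no initial accuracy. In exchange, our guarantee is probabilistic.
- *Compared with online learning control.* Existing results include input-to-state stability [7] and adaptive control for parametric [8] or matched [9] uncertainty. The finite mistake bounds of [10] use a compact parametrization and a robust control oracle. The guarantees of [11], [12] rest on confidence sets for the dynamics. Our scheme uses no oracle, confidence set or known norm bound.

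Several ingredients are borrowed. The norm argument is of perceptron type [13], [14]. Guessing at random when no action is predicted to succeed comes from bandit classification [15], and event-triggered storage appears in [16]. The storage function and the horizon estimate follow [17], [18].

*Notation.* Fix $Q\succ0$ and $R\succ0$, and let $\ell(u,y):=\|u\|_R^2+\|y\|_Q^2$. For a vector $v$ that stacks inputs and outputs, $|v|^2$ is the sum of $\|u\|_R^2$ over its inputs and $\|y\|_Q^2$ over its outputs. The Euclidean norm is $\|\cdot\|$, and $v_{[i]}$ is the $i$-th component of $v$.

## II. Preliminaries and Problem Formulation

### A. Kernels and their RKHS

Let $K$ be a continuous positive semidefinite kernel on a set $\Omega\ni0$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$. For $\beta\in\mathcal H^{pL}$, set
$$\|\beta\|_{\mathcal H}^2:=\sum_i\|((I_L\otimes Q^{1/2})\beta)_{[i]}\|_{\mathcal H}^2 .$$
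The reproducing property gives
$$
|\beta(\zeta)-\beta(0)|\le\|\beta\|_{\mathcal H}\,k_0(\zeta),\qquad k_0(\zeta):=\|K(\cdot,\zeta)-K(\cdot,0)\|_{\mathcal H}.\tag{2}
$$
For given data points, let $\bar{\mathbf K}$ be the Gram matrix and $\mathbf k(\zeta)$ the vector of kernel values at $\zeta$.

**Lemma 1** ([1, Lemma 1]). *Let $\gamma>0$. If $g\in\mathcal H$ has norm at most $\Gamma_0$ and its values at the data points form the row vector $Y$, then $g(\zeta)$ differs from $Y(\bar{\mathbf K}+\gamma I)^{-1}\mathbf k(\zeta)$ by at most*
$$
d(\zeta):=\sqrt{\Gamma_0^2-Y(\bar{\mathbf K}+\gamma I)^{-1}Y^\top}\,\sqrt{K(\zeta,\zeta)-\mathbf k(\zeta)^\top(\bar{\mathbf K}+\gamma I)^{-1}\mathbf k(\zeta)}.\tag{3}
$$

### B. Problem formulation

The plant has input $u_t\in\mathcal U\subseteq\mathbb R^m$ and output $y_t\in\mathbb R^p$. The set $\mathcal U$ is closed and contains $0$. The aim is to stabilize the origin.

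**Assumption 1.** For a known $\eta\in\mathbb N_+$, the state $\xi_t:=\mathrm{col}(u_{[t-\eta,t-1]},y_{[t-\eta,t-1]})$ determines the output through $y_t=b(\xi_t)$. The unknown map $b$ is continuous and $b(0)=0$. The induced dynamics $\xi_{t+1}=f(\xi_t,u_t)$ leave a closed set $\mathbb X\ni0$ invariant for all inputs in $\mathcal U$.

The set $\mathbb X$ may be the whole space.

**Assumption 2** (Cost controllability). There are $\gamma_s\ge1$ and $\delta_s\in(0,\infty]$ such that every $\xi_0\in\mathbb X$ with $|\xi_0|^2\le\delta_s$ admits inputs in $\mathcal U$ with $\sum_{t\ge0}\ell(u_t,y_t)\le\gamma_s|\xi_0|^2$.

Since $\ell(u_t,y_t)\le|\xi_{t+1}|^2$, this follows from exponential stabilizability by admissible inputs, as in [1, Assumption 5]. It is therefore necessary even when the model is known.

No detectability assumption is needed. The function $W(\xi_t):=\frac1\eta\sum_{k=1}^\eta(\eta+1-k)\ell(u_{t-k},y_{t-k})$ satisfies
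$$
\tfrac1\eta|\xi|^2\le W(\xi)\le|\xi|^2,\qquad W(f(\xi,u))=W(\xi)+\ell(u,b(\xi))-\tfrac1\eta|\xi|^2.\tag{4}
$$

Fix a level $\bar Y\in(0,\infty]$. We allow $\bar Y=\infty$ only if $\delta_s=\infty$, and we read $\bar Y/\delta_s$ as $0$ whenever $\delta_s=\infty$. The operating region is $\Xi:=\{\xi\in\mathbb X:|\xi|^2\le\eta\bar Y\}$.

### C. Kernel-based multi-step predictor

A *plan* is a sequence $\mathbf u\in\mathcal U^L$. For $\zeta=(\xi,\mathbf u)$, let $q(\zeta)\in\mathbb R^{pL}$ collect the $L$ outputs generated from $\xi$ by $\mathbf u$. The kernel domain satisfies $\Xi\times\mathcal U^L\subseteq\Omega\subseteq\mathbb X\times\mathcal U^L$.

**Assumption 3.** For a tolerance $\sigma\ge0$, there is $q^\circ\in\mathcal H^{pL}$ with $\|q^\circ\|_{\mathcal H}\le\Gamma$ and $|q(\zeta)-q^\circ(\zeta)|\le\sigma|\zeta|$ on $\Omega$.

The case $\sigma=0$ corresponds to [1, Assumption 2], except that $\Gamma$ need not be known. The next assumption is used only where stated.

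**Assumption 4.** On $\Omega$, the map $q$ is $\Lambda$-Lipschitz and $k_0(\zeta)\le B|\zeta|$.

A *dictionary* $\mathcal D$ is a finite set of windows $(\zeta_j,\mathbf y_j)$ with $\zeta_j\in\Omega$ and $\mathbf y_j=q(\zeta_j)$. It always contains the equilibrium window $(0,0)$, and it may contain nothing else. Its predictor is
$$
\hat q:=\arg\min\big\{\|\beta\|_{\mathcal H}:\ |\beta(\zeta_j)-\mathbf y_j|\le\sigma|\zeta_j|\ \text{ for all }j\big\}.\tag{5}
$$
The feasible set is closed, convex and contains $q^\circ$. Hence $\hat q$ is well defined, $\hat q(0)=0$ and $\|\hat q\|_{\mathcal H}\le\Gamma$. By the representer theorem, (5) is a finite convex program. For $\sigma=0$ its solution is the interpolant $Y_F\bar{\mathbf K}^\dagger\mathbf k(\zeta)$, where $Y_F$ has columns $\mathbf y_j$. This is the predictor of [1] without regularization.

We call the initial dictionary *$\bar d$-accurate* if it contains offline data satisfying [1, Assumptions 2 and 3]. That is, each $q_{[i]}$ lies in $\mathcal H$ with norm at most $\Gamma_0$, and its bound (3) is at most $\bar d$ on $\Omega$.

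Let $\sigma=0$ and consider any dictionary containing these data. Each $\hat q_{[i]}$ interpolates them and has norm at most $\Gamma_0$. Applying Lemma 1 to both $q_{[i]}$ and $\hat q_{[i]}$ yields
$$
|\hat q(\zeta)-q(\zeta)|\le\bar e:=2\sqrt{pL\lambda_{\max}(Q)}\;\bar d\quad\text{on }\Omega.\tag{6}
$$

## III. Kernel-based Predictive Control with Random Probing

### A. DDKPC scheme

Define
$$
\bar\gamma:=\max\{2+\gamma_s,\ \bar Y/\delta_s\},\qquad L_{\bar Y}:=1+\frac{\eta\bar Y}{\delta_s}+\eta(1+\gamma_s)\ln(\eta^2\gamma_s\bar\gamma).
$$
For $L>L_{\bar Y}$, put $a_L:=1-\exp\big(-\frac{L-L_{\bar Y}}{\eta(1+\gamma_s)}\big)$. Choose $a\in(0,a_L)$ and set
$$
\varepsilon:=\frac{a_L-a}{9\eta^{3/2}\bar\gamma},\qquad \sigma_0:=\frac{\varepsilon}{\sqrt{8\bar\gamma}},\qquad \rho:=1-\frac{a}{\eta\bar\gamma}.\tag{7}
$$
None of these constants depends on the kernel or the data.

At a state $\xi\in\Xi$, the controller solves
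$$
Y_L(\xi):=W(\xi)+\min_{\mathbf u\in\mathcal U^L}\big\{|\mathbf u|^2+|\hat q(\xi,\mathbf u)|^2\big\}.\tag{8}
$$
The minimum exists by continuity and coercivity. As in [1], we assume that it is computed exactly. From now on $Y_L$ denotes (8), and (4) gives $Y_L(\xi)\ge|\xi|^2/\eta$. The controller checks the other two inequalities in (1) without offsets:
$$
Y_L(\xi_t)\le\bar\gamma|\xi_t|^2,\tag{9a}
$$
$$
Y_L(\xi_t)-Y_L(\xi_{t-1})\le-\tfrac a\eta|\xi_{t-1}|^2.\tag{9b}
$$

Let $\mathcal U_\xi:=\{\mathbf u\in\mathcal U^L:|\mathbf u|^2\le\bar\gamma|\xi|^2\}$. A *random plan* at $\xi$ is obtained by drawing $\mathbf v$ uniformly from $\{\mathbf v\in\mathbb R^{mL}:|\mathbf v|\le2\sqrt{\bar\gamma}|\xi|\}$ and taking a nearest point of $\mathcal U_\xi$ in the norm $|\cdot|$. A plan $\mathbf u$ is *mispredicted* at $\xi$ if
$$|\hat q(\xi,\mathbf u)-q(\xi,\mathbf u)|>\varepsilon|\xi|.$$
All draws are independent, and ties are broken by a fixed measurable rule.

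**Algorithm 1** (DDKPC with random probing).

1. At time $t$, solve (8) and check (9a). If $t-1$ was a regular step, check (9b) as well.
2. *Regular step.* If the checks pass, apply the first optimal input, increase $t$ by one and return to 1.
3. *Experiment.* Otherwise select a time $\tau$ and a plan $\mathbf u$ as follows.
   - If (9a) fails, take $\tau=t$ and a random plan at $\xi_t$.
   - If only (9b) fails, toss a fair coin. On heads, take $\tau=t-1$ and the optimal plan of time $t-1$. On tails, take $\tau=t$ and a random plan at $\xi_t$.
4. Execute $\mathbf u$ to its end, which reveals $q(\xi_\tau,\mathbf u)$. If $\mathbf u$ was mispredicted at $\xi_\tau$, store this window and recompute (5). Set $t=\tau+L$ and return to 1.

The algorithm is *recursively feasible* if the state never leaves $\Xi$, and it stops otherwise. We denote the total number of experiments by $N$. Both checks pass at $\xi_t=0$, so experiments start only at nonzero states.

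### B. Closed-loop guarantees

Throughout this subsection, Assumptions 1–3 hold, $L>L_{\bar Y}$ and $\sigma\le\sigma_0$. The first lemma limits what can be stored. Let $\hat q_0$ be the initial predictor.

**Lemma 2.** *The windows stored online satisfy*
$$\sum_j\frac{|\zeta_j|^2}{k_0(\zeta_j)^2}\le\frac{\Gamma^2-\|\hat q_0\|_{\mathcal H}^2}{\sigma_0^2}.$$

*Proof.* Suppose that storing $\zeta=(\xi,\mathbf u)$ changes $\hat q$ into $\hat q^+$. We have $\mathbf u\in\mathcal U_\xi$, either by construction or by (9a). Hence $|\zeta|^2\le2\bar\gamma|\xi|^2$, so that $\varepsilon|\xi|\ge2\sigma_0|\zeta|$. By (2) and (5),
$$
\|\hat q^+-\hat q\|_{\mathcal H}\,k_0(\zeta)\ge|\hat q^+(\zeta)-\hat q(\zeta)|>\varepsilon|\xi|-\sigma|\zeta|\ge\sigma_0|\zeta|.
$$
The function $\hat q$ has minimum norm in a convex set containing $\hat q^+$. Therefore $\|\hat q^+\|_{\mathcal H}^2\ge\|\hat q\|_{\mathcal H}^2+\|\hat q^+-\hat q\|_{\mathcal H}^2$. Summing over the updates proves the claim, since every predictor has norm at most $\Gamma$. ∎

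Next we determine what a failed check reveals. The true cost of a plan is
$$Z(\xi,\mathbf u):=W(\xi)+|\mathbf u|^2+|q(\xi,\mathbf u)|^2.$$
For every plan, the triangle inequality and (8) give
$$
|\hat q(\xi,\mathbf u)-q(\xi,\mathbf u)|\ge\sqrt{Y_L(\xi)}-\sqrt{Z(\xi,\mathbf u)}.\tag{10}
$$

**Lemma 3.**

*(a) If $\xi\in\mathbb X$ and $\bar\gamma|\xi|^2\le\bar Y$, then some plan $\mathbf u'$ satisfies $(\sqrt{Z(\xi,\mathbf u')}+2\varepsilon|\xi|)^2\le\bar\gamma|\xi|^2$.*

*(b) Let $Y_L(\xi)\le\min\{\bar\gamma|\xi|^2,\bar Y\}$, and suppose that the optimal plan $\mathbf u^*$ is not mispredicted at $\xi$. Then $\xi^+:=f(\xi,u_0^*)$ lies in $\Xi$, and some plan $\mathbf u'$ satisfies*
$$
\big(\sqrt{Z(\xi^+,\mathbf u')}+2\varepsilon|\xi^+|\big)^2\le Y_L(\xi)-\tfrac a\eta|\xi|^2.\tag{11}
$$

*Proof.* (a) Here $|\xi|^2\le\delta_s$, so Assumption 2 gives a plan with $Z(\xi,\mathbf u')\le(1+\gamma_s)|\xi|^2$. The claim follows from $4\varepsilon\sqrt{\bar\gamma}+4\varepsilon^2\le1$.

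(b) Write $Y:=Y_L(\xi)$. Since $\mathbf u^*$ is not mispredicted,
$$Z(\xi,\mathbf u^*)\le(\sqrt Y+\varepsilon|\xi|)^2\le Y+3\varepsilon\sqrt{\bar\gamma}|\xi|^2 .$$
Let $z_0=\xi^+,z_1,\dots,z_{L-1}$ be a plant trajectory that minimizes the true cost over $L-1$ steps. Let $w_j$ be $W(z_j)$ plus the cost remaining from step $j$. Comparing with the tail of $\mathbf u^*$ and using (4), we get
$$
w_0\le Y-\big(\tfrac1\eta-3\varepsilon\sqrt{\bar\gamma}\big)|\xi|^2\le Y,\qquad w_{j+1}=w_j-\tfrac1\eta|z_j|^2.
$$
In particular $|\xi^+|^2\le\eta w_0\le\eta\bar Y$, so $\xi^+\in\Xi$.

At most $\eta\bar Y/\delta_s$ indices $j\le L-2$ have $|z_j|^2>\delta_s$. At every other index, optimality of the tail gives $w_j\le(1+\gamma_s)|z_j|^2$, and thus $w_{j+1}\le e^{-1/(\eta(1+\gamma_s))}w_j$. The definitions of $L_{\bar Y}$ and $a_L$ now yield
$$
|z_{L-1}|^2\le\eta w_{L-1}\le\frac{(1-a_L)Y}{\eta\gamma_s\bar\gamma}\le\min\Big\{\delta_s,\ \frac{1-a_L}{\eta\gamma_s}|\xi|^2\Big\}.
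$$
Append one input from Assumption 2 to the inputs of this trajectory. The resulting plan $\mathbf u'$ satisfies
$$
Z':=Z(\xi^+,\mathbf u')\le w_0+\gamma_s|z_{L-1}|^2\le Y-\big(\tfrac{a_L}\eta-3\varepsilon\sqrt{\bar\gamma}\big)|\xi|^2\le\bar\gamma|\xi|^2.
$$
Since $|\xi^+|^2\le\eta Z'$, the left side of (11) is at most
$$Z'(1+2\varepsilon\sqrt\eta)^2\le Z'+6\varepsilon\sqrt\eta\,\bar\gamma|\xi|^2 .$$
By (7), $3\varepsilon\sqrt{\bar\gamma}+6\varepsilon\sqrt\eta\,\bar\gamma\le(a_L-a)/\eta$, which proves (11). ∎

The margin $2\varepsilon$ in Lemma 3 is what makes experiments productive.

**Lemma 4.** *Let an experiment start at time $t$ with $\bar\gamma|\xi_t|^2\le\bar Y$. If $t-1$ was regular, let $Y_L(\xi_{t-1})\le\bar Y$. Choose $h\in(0,|\xi_t|]$ such that $\sqrt{Z(\xi_t,\cdot)}$ changes by at most $\varepsilon|\xi_t|$ between plans of $\mathcal U_{\xi_t}$ at distance at most $h$. Then, given the past, a window is stored with probability at least*
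$$\frac12\Big(\frac{h}{4\sqrt{\bar\gamma}|\xi_t|}\Big)^{mL}.$$

*Proof.* Suppose first that only (9b) fails and the previous plan is mispredicted. Then heads stores a window, and the claim follows.

In all other cases there is $\mathbf u'\in\mathcal U_{\xi_t}$ with
$$
\sqrt{Z(\xi_t,\mathbf u')}+2\varepsilon|\xi_t|<\sqrt{Y_L(\xi_t)}.\tag{12}
$$
If (9a) fails, this is Lemma 3(a). If only (9b) fails, it is Lemma 3(b), because $|\mathbf u'|^2\le Z(\xi_t,\mathbf u')<Y_L(\xi_t)\le\bar\gamma|\xi_t|^2$.

By (10) and (12), every plan of $\mathcal U_{\xi_t}$ within distance $h$ of $\mathbf u'$ is mispredicted. A random plan is used with probability at least $1/2$. It lies within $h$ of $\mathbf u'$ whenever $|\mathbf v-\mathbf u'|\le h/2$. This ball is contained in the sampling ball, and the ratio of their volumes is $(h/(4\sqrt{\bar\gamma}|\xi_t|))^{mL}$. ∎

Under Assumption 4, define
$$
M:=\frac{8\bar\gamma B^2(\Gamma^2-\|\hat q_0\|_{\mathcal H}^2)}{\varepsilon^2},\qquad
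\pi_0:=\frac12\Big(\frac{\varepsilon}{4(1+\Lambda)\sqrt{\bar\gamma}}\Big)^{mL},\qquad
\mu:=\frac{4\eta\bar\gamma^3(1+\Lambda^2)^2}{\rho^{L+1}}.
$$

**Theorem 1** (Exact convergence). *Let Assumptions 1–3 hold with $L>L_{\bar Y}$ and $\sigma\le\sigma_0$, and run Algorithm 1.*

*i) Arbitrary data, local result. Under Assumption 4, at most $M$ windows are ever stored. Let $n\in\mathbb N_+$ satisfy $\bar\gamma\mu^n|\xi_0|^2\le\bar Y$. With probability at least $1-2^Me^{-\pi_0n/2}$, the algorithm is recursively feasible, $N<n$, and*
$$
|\xi_t|^2\le\mu^{N+1}\rho^t|\xi_0|^2\quad\text{for all }t\ge0.\tag{13}
$$

*ii) Arbitrary data, global result. Let Assumption 4 hold and $\delta_s=\bar Y=\infty$. For every $\xi_0\in\mathbb X$ we have $\mathbb E N\le M/\pi_0$, and (13) holds almost surely.*

*iii) Accurate data. Let $\bar Y<\infty$ and $\sigma=0$. There are $\bar d_0>0$ and a function $r_1$, independent of the data, with $r_1(\bar d)\to0$ as $\bar d\to0$ and the following property. If the initial dictionary is $\bar d$-accurate with $\bar d\le\bar d_0$, and $Y_L(\xi_0)\le\bar Y$, then every realization is recursively feasible and satisfies*
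$$
|\xi_t|^2\le\eta\bar\gamma\max\{\rho^t|\xi_0|^2,\ r_1(\bar d)^2\}.\tag{14}
$$
*Moreover, $\xi_t\to0$ almost surely. If Assumption 4 also holds, then $r_1(\bar d)=O(\bar d)$, $\mathbb EN\le M/\pi_0$, and (13) holds almost surely.*

*Proof.* We first bound the state in terms of the number of experiments, and then bound that number. The last two steps treat accurate data.

*Step I.* Let $\omega(r)$ be the larger of $r$ and
$$\sup\big\{(|\zeta|^2+|q(\zeta)|^2)^{1/2}:\ \zeta=(\xi,\mathbf u),\ \xi\in\Xi,\ |\xi|\le r,\ \mathbf u\in\mathcal U_\xi\big\}.$$
The function $\omega$ is nondecreasing and tends to $0$ as $r\to0$. Every state visited while executing $\mathbf u\in\mathcal U_\xi$ from $\xi\in\Xi$ is a subvector of $(\zeta,q(\zeta))$, so its norm is at most $\omega(|\xi|)$. Under Assumption 4, $\omega(r)^2\le c_1r^2$ with $c_1:=2\bar\gamma(1+\Lambda^2)$.

Let $s_0:=0$. Let $s_k$ be the time at which the $k$-th experiment ends, with $s_k=\infty$ if there is none. At a regular step $j\in[s_k,s_{k+1})$, the checks (9) give
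$$
|\xi_j|^2\le\eta Y_L(\xi_j)\le\eta\bar\gamma\rho^{j-s_k}|\xi_{s_k}|^2.\tag{15}
$$
Suppose that Assumption 4 holds and the next experiment starts at $t$. For $j\in[t,s_{k+1}]$ we have $|\xi_j|^2\le c_1|\xi_t|^2$ if $t=s_k$, and $|\xi_j|^2\le c_1^2|\xi_{t-1}|^2$ otherwise. Since $s_{k+1}\le t+L$ and $\mu=\eta\bar\gamma c_1^2\rho^{-L-1}$, it follows that $|\xi_j|^2\le\mu\rho^{j-s_k}|\xi_{s_k}|^2$ on $[s_k,s_{k+1}]$. Therefore
$$
|\xi_j|^2\le\mu^{k+1}\rho^j|\xi_0|^2\quad\text{for }j\le s_{k+1},\tag{16}
$$
provided that all states before time $j$ lie in $\Xi$.

*Step II.* Lemma 2 and $k_0(\zeta)\le B|\zeta|$ show that at most $M$ windows are stored.

Let $\bar\gamma\mu^n|\xi_0|^2\le\bar Y$. By induction on $j$, (16) gives $\bar\gamma|\xi_j|^2\le\bar Y$ for all $j\le s_n$. These states lie in $\Xi$, and $Y_L\le\bar Y$ at the regular steps among them. Hence Lemma 4 applies to the first $n$ experiments with $h=\varepsilon|\xi_t|/(1+\Lambda)$. Each stores a window with conditional probability at least $\pi_0$.

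Let $I_k$ indicate that the $k$-th experiment takes place, and let $X_k$ indicate that it stores a window. Successive conditioning gives
$$
\mathbb E\prod_{k=1}^n2^{-X_k}(1-\pi_0/2)^{-I_k}\le1 .
$$
On the event $N\ge n$, the product is at least $2^{-M}e^{\pi_0n/2}$. So this event has probability at most $2^Me^{-\pi_0n/2}$. On its complement, (16) is (13). This proves i).

If $\bar Y=\infty$, the argument applies to every $n$. Then $\pi_0\mathbb EN=\pi_0\sum_k\mathbb EI_k\le\sum_k\mathbb EX_k\le M$, which proves ii).

*Step III.* In case iii), the bound (6) holds for every predictor that the algorithm uses. A plan can therefore be mispredicted only at a state of norm less than $r:=\bar e/\varepsilon$. Put
$$c_2:=\sqrt{\eta\bar\gamma/(1-a)},\qquad r_1:=\omega(c_2\,\omega(r)),$$
and choose $\bar d_0$ so that $\bar\gamma r_1^2\le\bar Y$ for $\bar d\le\bar d_0$. We prove by induction that the state stays in $\Xi$, that $Y_L\le\bar Y$ at regular steps, and that experiments start with $|\xi_t|\le\omega(r)$.

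Consider first an experiment starting at $t$. If $\tau=t-1$, then (9a) holds and (9b) fails, so
$$\bar\gamma|\xi_t|^2\ge Y_L(\xi_t)>Y_L(\xi_{t-1})-\tfrac a\eta|\xi_{t-1}|^2\ge\tfrac{1-a}\eta|\xi_{t-1}|^2 .$$
Thus $|\xi_\tau|\le c_2|\xi_t|$ for either value of $\tau$, and
$$
|\xi_j|\le\omega(c_2|\xi_t|)\quad\text{for }t\le j\le\tau+L.\tag{17}
$$
If $|\xi_t|\le\omega(r)$, all these states have norm at most $r_1$ and lie in $\Xi$.

Now let $t=s_k$. We know that $Y_L(\xi_t)\le\bar Y$ if $k=0$, and that $\bar\gamma|\xi_t|^2\le\bar Y$ if $k\ge1$. If (9a) holds, then $Y_L(\xi_t)\le\bar Y$ in both cases. If it fails, then $\bar\gamma|\xi_t|^2\le\bar Y$ in both cases. Lemma 3(a) and (10) then give a mispredicted plan, so $|\xi_t|<r$.

Finally, let $t-1$ be regular.

- If its plan is mispredicted, then $|\xi_{t-1}|<r$. Hence $|\xi_t|\le\omega(r)$ and $\xi_t\in\Xi$.
- Otherwise $\xi_t\in\Xi$ by Lemma 3(b). If (9b) fails, then (10) and (11) give $|\xi_t|<r$. If (9b) holds and (9a) fails, then $\bar\gamma|\xi_t|^2<Y_L(\xi_t)\le\bar Y$, and Lemma 3(a) gives $|\xi_t|<r$.

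In either case, if both checks pass, then $Y_L(\xi_t)\le\bar Y$ by (9b). This completes the induction, and (14) follows from (15) and (17).

Lemma 4 now applies to every experiment. Under Assumption 4 we have $r_1\le c_1c_2r$, and the arguments of Steps I and II give $\mathbb EN\le M/\pi_0$ and (13).

*Step IV.* It remains to prove convergence without Assumption 4. The set $\{(\xi,\mathbf u):\xi\in\Xi,\ \mathbf u\in\mathcal U_\xi\}$ is compact. On it, $k_0$ is bounded and $\sqrt Z$ is uniformly continuous.

Fix $s>0$ and consider the experiments that start with $|\xi_t|\ge s$. Choose $s'>0$ with $\omega(s')<s$. Since $|\xi_t|\le\omega(|\xi_\tau|)$, any window stored by these experiments has $|\zeta|\ge|\xi_\tau|>s'$. By Lemma 2, the number of such windows has a deterministic bound.

Lemma 4 applies to these experiments with a common $h>0$, and $\bar\gamma|\xi_t|^2\le\bar Y$. So each stores a window with probability bounded away from zero. As in Step II, their expected number is finite.

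Taking $s=1,\frac12,\frac13,\dots$ shows that, almost surely, either $N<\infty$ or the starting states of the experiments tend to zero. In both cases (15) and (17) give $\xi_t\to0$. ∎

*Remark 1.* Whenever $N<\infty$ and the algorithm is recursively feasible, all steps after the last experiment are regular. From then on it is ordinary receding-horizon DDKPC with a fixed dictionary, and the inequalities (1) hold with both offsets equal to zero.

*Remark 2.* Part iii) covers the initial states of [1, Theorem 1], provided that $\Omega$ contains the corresponding set $\Xi\times\mathcal U^L$. To see this, let their Lyapunov function $J_L^*+V_o$ be at most $\bar Y_0$ at $\xi_0$. Their optimal slack has squared norm at most $\bar d\bar Y_0/\lambda_h$. By Lemma 1, their predicted output therefore differs from $\hat q$ at the same plan by $O(\sqrt{\bar d})$. Also $W\le cV_o$ with $c:=\lambda_{\max}(Q,R)/c_{o,l}$, in their notation. Hence (8) is at most $\bar Y:=1+\max\{1,c\}\bar Y_0$ for small $\bar d$.

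*Remark 3.* Consider the two plants $y_t=2y_{t-1}\pm u_{t-1}$ with $\mathcal U=[-1,1]$, and no data. A frozen predictor is zero, so it selects $u=0$ and the output diverges. Online learning is therefore needed in i).

The restriction on $\xi_0$ in i) is needed too. From $\xi_0=(0,3/8)$, both plants give $y_0=3/4$ and can be steered to the origin. For any controller, however, one of them has $y_1\ge3/2$ with probability at least $1/2$, and it then diverges.

## IV. Discussions

### A. Size of the dictionary

The bound $M$ involves the analogue of the first factor in (3), but not the second factor. It is the second factor that is expensive to reduce.

Let $n_\zeta:=(m+p)\eta+mL$. Take a product kernel $K(\zeta,\zeta')=\prod_ik(\zeta_{[i]}-\zeta'_{[i]})$ with $k\in C^2$ and $k(0)=1$. Suppose that $\Omega$ contains the vertices $\{-r,r\}^{n_\zeta}$ and that $c:=k(2r)\in[0,1)$.

The Gram matrix of the vertices is a Kronecker power with largest eigenvalue $(1+c)^{n_\zeta}$. Let $\Pi$ project onto the span of the kernel sections at $N_c$ data points. Summing over the vertices gives
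$$
\sum_\zeta\mathbf k(\zeta)^\top(\bar{\mathbf K}+\gamma I)^{-1}\mathbf k(\zeta)\le\sum_\zeta\|\Pi K(\cdot,\zeta)\|_{\mathcal H}^2\le N_c(1+c)^{n_\zeta}.
$$
Thus, merely reducing the second factor in (3) from $1$ to $1/\sqrt2$ on $\Omega$ requires
$$N_c\ge\tfrac12\big(2/(1+c)\big)^{n_\zeta}.$$

For the same kernel, $k_0(\zeta)^2\le2\sum_i(1-k(\zeta_{[i]}))\le-k''(0)\|\zeta\|^2$. So $B$ does not depend on $n_\zeta$, and
$$M\le\frac{648\,\eta^3\bar\gamma^3B^2\Gamma^2}{(a_L-a)^2}$$
even on an unbounded domain. The norm $\Gamma$ of a particular plant may itself grow with the dimension and the horizon.

### B. Plants outside the RKHS

The tolerance $\sigma$ matters for the Gaussian kernel $\exp(-\|\zeta-\zeta'\|^2/(2l^2))$. Functions in its RKHS extend to analytic functions that vanish at infinity, whereas $q$ does not depend on the last input of the plan. If $\Omega$ has an interior point, exact membership therefore forces $q=0$. Any positive tolerance removes this obstruction.

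**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\mathbb X$ and $\mathcal U$ compact and $b$ the restriction of a $C^1$ function on $\mathbb R^{(m+p)\eta}$. Suppose that every state in $\mathbb X$ can be steered asymptotically to the origin. Then Assumption 2 holds with $\delta_s=\infty$ after enlarging $\gamma_s$. With these constants, Theorem 1 ii) applies for every Gaussian kernel, every $L>L_{\bar Y}$, every $\sigma\in(0,\sigma_0]$ and every initial dictionary.*

*Proof.* Suppose that $\delta_s<\infty$. Each state is brought into $\{|\xi|^2<\delta_s\}$ by a finite input sequence. By continuity, the same sequence works on a neighborhood of that state. A finite subcover bounds the optimal infinite-horizon cost on $\mathbb X$ by some $\bar V$. Replacing $\gamma_s$ by $\max\{\gamma_s,\bar V/\delta_s\}$ proves the first claim.

Assumption 4 holds because $q$ is $C^1$, $\Omega$ is compact and $k_0(\zeta)\le\|\zeta\|/l$.

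For Assumption 3, write $q(\zeta)=A(\zeta)\zeta$ with the continuous matrix $A(\zeta):=\int_0^1Dq(s\zeta)\,ds$. The power series of the kernel shows that $\mathcal H$ contains every polynomial multiplied by $e^{-\|\zeta\|^2/(2l^2)}$. Approximate $A(\zeta)e^{\|\zeta\|^2/(2l^2)}$ uniformly on $\Omega$ by a polynomial matrix $P(\zeta)$. If the approximation is close enough, $q^\circ(\zeta):=e^{-\|\zeta\|^2/(2l^2)}P(\zeta)\zeta$ satisfies Assumption 3. ∎

### C. Robustness under noisy data

Suppose that we measure $\tilde y_t=y_t+n_t$, where $(n_t)$ is any fixed sequence with $|n_t|\le\bar n$ and $\bar n>0$. Assume that the measured states $\tilde\xi_t$ lie in $\mathbb X$. Put
$$\bar w:=(\Lambda\sqrt\eta+\sqrt L)\,\bar n,\qquad r_n:=2(2+\Lambda)\bar w/\sigma_0 .$$
Run Algorithm 1 on the measured signals with $\sigma=\sigma_0$, starting from the equilibrium window alone, and make two changes.

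- If $|\tilde\xi_t|\le r_n$ in line 1, apply $u_t=0$, increase $t$ and return to line 1. This step does not count as regular.
- In line 4, store the window if its measured residual exceeds $\frac34\varepsilon|\tilde\xi_\tau|$.

**Theorem 2** (Noisy data). *Let Assumptions 1–4 hold with $\delta_s=\bar Y=\infty$, $L>L_{\bar Y}$ and tolerance $\sigma_0/2$ in Assumption 3. Then at most $4M$ windows are stored and, almost surely,*
$$\limsup_{t\to\infty}|\xi_t|\le\sqrt{\eta\bar\gamma}\,(2+\Lambda)r_n+\sqrt\eta\,\bar n .$$
*This bound is linear in $\bar n$ and does not depend on the kernel or on $\Gamma$.*

*Proof.* Every measured window satisfies $|\tilde{\mathbf y}-q(\tilde\zeta)|\le\bar w$. In an experiment $|\tilde\xi_\tau|>r_n$, so $\bar w\le\sigma_0|\tilde\xi_\tau|/4$. Hence $q^\circ$ remains feasible in (5), and every mispredicted plan that is executed is stored. In the proof of Lemma 2, the lower bound $\sigma_0|\zeta|$ becomes $\sigma_0|\zeta|/2$. This gives the bound $4M$.

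Apply Lemma 3 to the measured states. The successor $\xi^+$ of $\tilde\xi_{t-1}$ differs from $\tilde\xi_t$ by at most $\bar w$. The function $\sqrt{Z(\cdot,\mathbf u')}+2\varepsilon|\cdot|$ is $(2+\Lambda)$-Lipschitz, and $(2+\Lambda)\bar w\le\varepsilon|\tilde\xi_t|/2$ when an experiment starts. So (12) holds with $\frac32\varepsilon$ in place of $2\varepsilon$. Halving $h$ in Lemma 4 shows that each experiment stores a window with probability at least $2^{-mL}\pi_0$. Thus $N<\infty$ almost surely.

After the last experiment, every step is either regular or has $|\tilde\xi_t|\le r_n$. A step of the second kind gives $|\tilde\xi_{t+1}|\le(2+\Lambda)r_n$. A run of regular steps satisfies the estimate (15) from its first state, and therefore ends. The claim follows from $|\xi_t-\tilde\xi_t|\le\sqrt\eta\,\bar n$. ∎

## V. A Worst-Case Example

Define the overshoot $\mathcal O:=\sup_t\rho^{-t}|\xi_t|^2/|\xi_0|^2$. For $B\Gamma\ge1$, Theorem 1 ii) gives
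$$
\mathbb E\ln\mathcal O\le(1+M/\pi_0)\ln\mu\le C^mB^2\Gamma^2,\tag{18}
$$
where $C$ depends only on $\eta,\gamma_s,a,L$ and $\Lambda$. We show that both the quadratic factor and the exponential growth in $m$ are necessary.

Take $\eta=p=Q=1$, $R=I_m$, $\gamma_s=50$, $\delta_s=\bar Y=\infty$ and $a=1/2$. Then $\rho=103/104$. Fix any $L\ge450$, so that $a<a_L$.

**Theorem 3** (Lower bound). *For all $m\ge11$ and $S\in\mathbb N_+$, there are a kernel and a finite family of plants satisfying Assumptions 1–4 with $\sigma=0$, with $\Lambda$ depending only on $L$, and with $B^2\Gamma^2=L^216^LS$, such that the following holds. Every causal controller, randomized or not, has*
$$\mathbb E\ln\mathcal O\ge 2^mS/416$$
*for some plant of the family, starting from $\xi_0=(0,1)$.*

*Proof.* *Step I.* Let $\mathcal U$ be the closed unit ball and $\mathbb X:=\mathcal U\times[-1,1]$. By a volume argument, the ball of radius $1/4$ about $(1/2,0,\dots,0)$ contains points $v_1,\dots,v_{2^m}$ at mutual distance at least $1/8$. For $0\le k<S$, let
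$$\mathcal B_{k,i}:=\{u:\|8^ku-v_i\|<1/16\}.$$
These balls are pairwise disjoint, since $3/16<\|8^ku\|<13/16$ on $\mathcal B_{k,i}$.

Let $\vartheta(s):=\min\{1,\max\{0,2-|s|\}\}$ and $\chi(s):=\vartheta(s)-\vartheta(16s)$. Then $\chi=1$ for $1/8\le|s|\le1$, and $\chi=0$ unless $1/16<|s|<2$. For a set $A$ of pairs $(k,i)$, define
$$
b_A(u,y):=y-\frac y2\max\Big\{\vartheta(8^Sy),\ \max_{(k,i)\in A}\chi(8^ky)\,\vartheta(32\|8^ku-v_i\|)\Big\},
$$
where an empty maximum is zero. Each step multiplies $y$ by a factor in $[1/2,1]$.

Since $|y|\le2\cdot8^{-k}$ on the support of a term of scale $k$, the map $b_A$ is Lipschitz with an absolute constant. Hence its multi-step map $q_A$ has a Lipschitz constant depending only on $L$.

The family consists of the sets $A=\{(k,i_k):0\le k<S\}$. If $8^{-k-1}<|y|\le8^{-k}$ with $k<S$, the input $8^{-k}v_{i_k}$ halves $y$ and has norm at most $6|y|$. If $|y|\le8^{-S}$, the zero input halves $y$. The total cost is at most $\frac43\cdot37|\xi_0|^2$, so Assumption 2 holds.

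*Step II.* For a set $T$ of pairs, let $g_T:=\sum_{A\subseteq T}(-1)^{\#(T\setminus A)}q_A$. Then $q_A=\sum_{T\subseteq A}g_T$. Define
$$K(\zeta,\zeta'):=\sum_Tg_T(\zeta)^\top g_T(\zeta').$$
Let $y$ be the output entry of $\zeta$. A pair $(k,i)$ can affect $q_A(\zeta)$ only if two conditions hold: $\mathcal B_{k,i}$ contains one of the $L$ inputs on which $q_A$ depends, and $1/16<8^k|y|<2^{L+1}$. If $T$ contains any other pair, then $g_T(\zeta)=0$.

By the first condition, at most $2^L$ sets $T$ contribute at $\zeta$, and each has at most $L$ elements. Since $|q_A(\zeta)|^2\le L|\zeta|^2$, we obtain $k_0(\zeta)^2=K(\zeta,\zeta)\le L8^L|\zeta|^2$.

By the second condition, $g_T\not\equiv0$ only if the scales in $T$ lie among $L$ consecutive integers. For a plant of the family, at most $2^LS$ subsets of $A$ qualify. Hence $\|q_A\|_{\mathcal H}^2\le L2^LS$. We may therefore take $B^2=L8^L$ and $\Gamma^2=L2^LS$.

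*Step III.* For $8^{-k}/4\le y<8^{-k}/2$, the output does not change unless $u\in\mathcal B_{k,i_k}$. Since $y_0=1$ and each step at most halves $y$, the output stays at least $8^{-k}/4>8^{-S}$ until this ball is hit.

Draw the indices $i_k$ independently and uniformly. Let $T_k$ count the distinct balls of scale $k$ visited by the input, up to and including $\mathcal B_{k,i_k}$. Set $T_k=\infty$ if this ball is never hit.

Fix the controller's randomness and the other indices. Until the hit, the closed loop coincides with that of the plant without the pair $(k,i_k)$. So the order in which the balls are tried does not depend on $i_k$. Hence $\Pr[T_k\le j]\le j2^{-m}$, and $\mathbb E\min\{T_k,2^m\}\ge2^{m-1}$.

Put $n:=\sum_k\min\{T_k,2^m\}$. The balls are disjoint, so the inputs $u_0,\dots,u_{n-2}$ miss some $\mathcal B_{k,i_k}$. Thus $|\xi_n|\ge y_{n-1}\ge8^{-S}$, and
$$
\mathbb E\ln\mathcal O\ge\frac{\mathbb En}{104}-S\ln64\ge S\Big(\frac{2^m}{208}-\ln64\Big)\ge\frac{2^mS}{416}.
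$$
Some plant of the family attains at least this average. ∎

## VI. Conclusion

Checking the Lyapunov inequalities online, and probing at random when they fail, allows DDKPC to work without a small prediction error. Under Assumptions 1–4 and with a long horizon, the scheme stores $O(B^2\Gamma^2)$ windows and converges exponentially, locally with high probability or, under global cost controllability, almost surely. With accurate data, it turns the practical stability of [1] into almost sure convergence.

For the constants fixed in Section V, the best worst-case value of $\mathbb E\ln\mathcal O$ is $e^{\Theta(m)}B^2\Gamma^2$. This worst case ranges over kernels, and a particular kernel may allow better. Our constants are conservative, we do not claim that their dependence on $L$ is optimal, and we report no simulations. Open directions include probing laws that exploit a rough prior model, and output constraints during experiments.
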